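\documentclass{amsproc}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Multivariate order statistics]{Simultaneous concentration of multivariate order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sample in $\R^d$ can be sorted by optimal assignment to a fixed set of scores. We prove that, for every probability measure, all of the resulting order statistics, including the most extreme, differ from the population quantiles by at most eight times a modulus of continuity of the quantile function, with high probability. On the line such bounds follow from the quantile transform, which does not preserve the ordering in higher dimensions.

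As an application we give a single sorting rule under which every $p$-log-concave sample lies within $O(\log\log n/(\log n)^{1-1/p})$ of a deterministic list, point by point. For $d\geq2$ no labelling improves this rate. Among rotation invariant log-concave densities, the whole sample concentrates exactly when $-\log f(x)$ grows faster than $|x|\log|x|$.
\end{abstract}

\maketitle

\section{Introduction}

Let $(x_{(i)})_1^n$ be the order statistics of an i.i.d. sample from a continuous strictly increasing distribution function $F$. Fresen \cite{Fr1} proved that
\[
\max_{1\le i\le n}\big|x_{(i)}-F^{-1}(i/(n+1))\big|\to0
\]
in probability when the tails satisfy Gnedenko's condition of super-exponential decay. A sorted sample is then nearly deterministic, down to its last point. For $p$-log-concave densities with $p>1$ (those of the form $c\exp(-U^p)$ with $U\ge0$ convex) he obtained the rate $\log\log n/(\log n)^{1-1/p}$. The proofs rest on the quantile transform
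\begin{equation}\label{qt}
x_{(i)}=F^{-1}(\gamma_{(i)}),
\end{equation}
where the $\gamma_{(i)}$ are uniform order statistics. It bounds the error by a modulus of continuity of $F^{-1}$.

In $\R^d$, quantiles and order statistics are defined by optimal transport \cite{CGHH,HBCM,DBS}. Fix a reference probability measure $\nu$ with a positive density. By McCann's theorem \cite{Mc}, every probability measure $\mu$ on $\R^d$ is the image of $\nu$ under the gradient of a convex function $\varphi:\R^d\to\R$, unique up to an additive constant. The \emph{quantile function} of $\mu$ is the subdifferential $Q=\partial\varphi$, which is single valued almost everywhere. Fix also \emph{scores} $u_1,\dots,u_n\in\R^d$ that discretize $\nu$. The \emph{order statistics} $(x_{(i)})_1^n$ of an i.i.d. sample $(x_i)_1^n$ from $\mu$ are the sample points, listed so as to minimize
\[
\sum_{i=1}^n|x_{(i)}-u_i|^2 .
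\]
Ties are broken arbitrarily, and the rule does not depend on $\mu$. We write $x_{(i)}^*$ for any element of $Q(u_i)$. If $d=1$ and $u_i$ is the $i/(n+1)$ quantile of $\nu$, these are the classical order statistics and $x^*_{(i)}=F^{-1}(i/(n+1))$.

For $d\ge2$ the identity (\ref{qt}) is lost. A composition of gradients of convex functions need not be a gradient, so applying $Q$ to a sorted sample from $\nu$ generally destroys the order. We prove that the bound by a modulus of continuity nevertheless survives, with no assumption on $\mu$ (theorem 1). Most points obey a much stronger bound (theorem 2). We then obtain explicit rates for all log-concave measures (theorem 3) and show that they cannot be improved in general (theorem 4).

The uniform consistency theorems that we know for transport quantiles hold on fixed compact sets, or for maps of bounded range \cite{CGHH,HBCM,GS,Se}. They do not reach the extreme points of an unbounded sample. Quantitative estimates are available in $L^2$ \cite{DM,Ru}, and for smooth potentials on bounded domains \cite{GMS}. Ford \cite{Fo} bounds the uniform distance between two potentials of a single transport problem. For the longest edge of a matching in a bounded domain see \cite{LS,GTS}, and for average matching costs of Gaussian and other radial samples see \cite{LZ,CGPT}. Penrose \cite{Pe} showed that the longest nearest neighbour link of a normal sample has order $\log\log n/\sqrt{\log n}$ when $d\ge2$. The closest multivariate result is Fresen's law of large numbers \cite{Fr2}, which gives the $p$-log-concave rate above for the convex hull of the sample. Theorem 3 gives it for every point.

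We use reference measures with density $\alpha e^{-W}$, where $W(u)=g(|u|)$ and $g$ is a convex $C^1$ function on $[0,\infty)$ satisfying
\[
g(0)=0,\qquad g(r)\ge r^2/2,\qquad g'\le(1+g)^2 .
\]
The two examples of interest are the \emph{normal reference} $g(r)=r^2/2$ and the \emph{steep reference} $g(r)=e^{r^2/2}-1$. Let $B(u,r)$ denote a closed Euclidean ball, and put $B_r=B(0,r)$, $\rho=g^{-1}$ and $K_s=\{W\le s\}$. Fix $q\ge2$ and set
\[
L=\log n,\qquad b=2d+q,\qquad a=400d^2+q .
\]
We assume throughout, for a sufficiently large universal constant $C_0$, that
\begin{equation}\label{size}
\log n\ge C_0(d^2+q)\log(d+q).
\end{equation}
A list $(u_i)_1^n$ is \emph{regular} if it lies in $K_{L+b\log L}$ and
\begin{equation}\label{reg}
\big|\#\{i:u_i\in E\}-n\nu(E)\big|\le L^2\sqrt{1+n\nu(E)}
\end{equation}
whenever $E$ is a cube (half-open and axis-parallel) or the complement $K_s^c$ of some $K_s$. The scores may be any regular list. By lemma 2, a list drawn at random from $\nu$ will do with high probability. By lemma 1, so will the classical scores when $d=1$.

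Define
\[
r_n=\rho(L-a\log L),\qquad R_n=\rho(L+a\log L),\qquad\delta_n=R_n-r_n,
\]
and let $\omega_n$ be the modulus of continuity of $Q$ at scale $\delta_n$:
\[
\omega_n=\sup\{|y-y'|:\ y\in Q(v),\ y'\in Q(v'),\ v,v'\in B_{R_n+\delta_n},\ |v-v'|\le\delta_n\}.
\]

\begin{theorem}
Let $\mu$ be any probability measure on $\R^d$. With probability at least $1-2(\log n)^{-q}$,
\[
\max_{1\le i\le n}|x_{(i)}-x_{(i)}^*|\le8\,\omega_n .
\]
\end{theorem}

For the normal reference, $\delta_n\le2a\log\log n/\sqrt{\log n}$. In fixed dimension the error is therefore $O(\log\log n/\sqrt{\log n})$ whenever $Q$ is Lipschitz. This is the case for log-concave perturbations \cite{Ca} and log-Lipschitz perturbations \cite{Gw2} of a normal law. Taking $\mu=\nu$ and random scores, we obtain the same bound for the longest edge in the quadratic optimal matching of two independent normal samples.

\begin{corollary}
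Fix $d$ and $q$, and use the normal reference. If $Q$ is single valued and continuous, and
\begin{equation}\label{gn}
\lim_{|u|\to\infty}\diam Q\big(B(u,|u|^{-1}\log|u|)\big)=0,
\end{equation}
then $\max_i|x_{(i)}-x^*_{(i)}|\to0$ almost surely.
\end{corollary}

On the line, Gnedenko's condition amounts to (\ref{gn}) without the logarithm. For $d\ge2$ the logarithm cannot be replaced by any function of smaller order; see the end of section 4.

\begin{theorem}
Let $\mu$ be any probability measure on $\R^d$. With probability at least $1-2(\log n)^{-q}$, the following holds for every $0<\eps\le1/\log n$. For all but at most $\eps^{-a}$ indices $i$, the point $x_{(i)}$ lies within distance $\eps\diam Q(B_{R_n})$ of the convex hull of $Q(B(u_i,\eps^3))$.
\end{theorem}

\begin{theorem}
Use the steep reference. Let $\mu$ be any probability measure on $\R^d$ with a log-concave density, and let $m_n=(\E|x_1-\E x_1|^{\log n})^{1/\log n}$. With probability at least $1-2(\log n)^{-q}$,
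\begin{equation}\label{lc}
\max_{1\le i\le n}|x_{(i)}-x_{(i)}^*|\le Cd(d^2+q)\,\frac{\log\log n}{\log n}\,m_n ,
\end{equation}
and for every $0<\eps\le1/\log n$ at most $\eps^{-a}$ of these errors exceed $C\eps m_n$. Here $C$ is universal. If $\mu$ is $p$-log-concave with $p\ge1$, the right side of (\ref{lc}) is at most $C_{\mu,q}\log\log n/(\log n)^{1-1/p}$.
\end{theorem}

The converse statements below allow any labelling and any deterministic centres, even ones chosen with knowledge of $\mu$. For $y=(y_i)_1^n$ in $(\R^d)^n$, put $e_n(y)=\min_\pi\max_i|x_{\pi(i)}-y_i|$, where $\pi$ runs over all permutations.

\begin{theorem}
Fix $d\ge2$ and $q$, and let $\mu$ have a log-concave density $f$.

(i) With the steep reference, $\max_i|x_{(i)}-x^*_{(i)}|\to0$ almost surely provided that
\begin{equation}\label{thr}
\lim_{|x|\to\infty}\frac{-\log f(x)}{|x|\log|x|}=\infty .
\end{equation}

(ii) If $f$ is rotation invariant and $e_n(y^{(n)})\to0$ in probability for some deterministic lists $y^{(n)}$, then (\ref{thr}) holds.

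(iii) If $f(x)=c\exp(-|x|^p)$ with $p\ge1$, then for all large $n$ and every deterministic $y$, with probability at least $1/2$,
\[
e_n(y)\ge\frac{\log\log n}{5p(\log n)^{1-1/p}} .
\]
\end{theorem}

Thus super-exponential decay is no longer enough when $d\ge2$. Likewise, for the density $ce^{-|x|}$ the largest error has order $\log\log n$, whereas on the line it is bounded in probability \cite[Theorem 3]{Fr1}.

The proofs replace (\ref{qt}) by a comparison of two convex functions. Write the sample as $\nabla\varphi(z_i)$ with $z_i$ drawn from $\nu$. The sorting produces a second convex function $\psi$ that has the same slopes at the scores. Passing from a score to the corresponding $z_i$ never decreases $\psi-\varphi$, while the two lists have almost the same distribution. This forces $\psi-\varphi$ to be nearly constant. We run the argument one level set of $W$ at a time, with test functions that vanish on the previous level set, so that fluctuations in the bulk do not swamp the tails. It reaches all but a thin outer shell, and convexity handles the shell.

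The letters $c,C$ denote positive universal constants that do not depend on $C_0$. By (\ref{size}), $d\le\sqrt L$, and we may take $L$ as large and $a(\log L)/L$ as small as we need. We have not tried to optimize the dependence on $d$.

\section{The reference distribution}

Put $\eta=(L+2)^{-2}$. Note that $\rho$ is concave and $\rho(s)\le\sqrt{2s}$. In particular, regular lists lie in $K_{2L}\subset B_{2\sqrt L}$.

\begin{lemma}
(i) $L^{-d}\le\alpha\le L^d$.

(ii) $\rho(s+1)-\rho(s)\ge\eta$ for $0\le s\le L$. If $u\in K_L$ and $|v-u|\le\eta$, then $|W(v)-W(u)|\le1$.

(iii) $\nu(K_s^c)\le\alpha L^de^{-s}$ for all real $s\le2L$.
\end{lemma}

\begin{proof}
Since $W(u)\ge|u|^2/2$, we have $\alpha\ge(2\pi)^{-d/2}$. Since $g'\le4$ wherever $g\le1$, the set $K_1$ contains $B_{1/4}$, and hence a cube of side $1/(2\sqrt d)$. So $\alpha\le e(2\sqrt d)^d$, and (i) follows. Part (ii) holds because $g'\le1/\eta$ on $[0,\rho(L+1)]$. For (iii), note that for $x\ge0$,
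\[
\mathrm{vol}(K_{s+x})\le(16L+8x)^{d/2}\le(16L)^{d/2}e^{x/2}.
\]
By Fubini's theorem,
\[
\nu(K_s^c)\le\alpha\int_0^\infty e^{-s-x}\,\mathrm{vol}(K_{s+x})\,dx\le2\alpha(16L)^{d/2}e^{-s}\le\alpha L^de^{-s}.\qedhere
\]
\end{proof}

\begin{lemma}
Let $(z_i)_1^\infty$ be i.i.d. with law $\nu$. Then $(z_i)_1^n$ is regular with probability at least $1-2L^{-q}$. For fixed $d,q,g$, it is almost surely regular for all large $n$.
\end{lemma}

\begin{proof}
By lemma 1,
\begin{equation}\label{out}
\nu(K_{L+b\log L}^c)\le n^{-1}L^{-q},
\end{equation}
so the first requirement fails with probability at most $L^{-q}$.

Write $N(E)=\#\{i\le n:z_i\in E\}$. We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. If a class of sets cuts out at most $S$ subsets from any $2n$ points, then with probability at least $1-2\kappa$ every $E$ in the class satisfies
\[
|N(E)-n\nu(E)|^2\le4\max\{N(E),n\nu(E)\}\log(4S/\kappa).
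\]
For our class we can take $S=2(2n+1)^{2d}$. With $2\kappa=n^{-2}$ we obtain
\[
|N(E)-n\nu(E)|\le C\big(\sqrt{dL\,n\nu(E)}+dL\big),
\]
which implies (\ref{reg}). As $n^{-2}\le L^{-q}$, the first assertion follows.

Both $n^{-2}$ and the right side of (\ref{out}) are summable in $n$. So almost surely, for all large $n$, (\ref{reg}) holds and $W(z_n)\le\log n+b\log\log n$. This last bound increases to infinity, so it eventually holds for all of $z_1,\dots,z_n$.
\end{proof}

\section{The general case}

For a function $\psi$ write $\Delta_h\psi(u)=\psi(u+h)+\psi(u-h)-2\psi(u)$. This is non-negative when $\psi$ is convex. The case $h=0$ of the next lemma is a standard comparison between potentials; compare the uniqueness proof in \cite{Mc}. The extra parameter lets us move from one point to another without any smoothness.

\begin{lemma}
Let $\varphi,\psi:\R^d\to\R$ be convex and let $w=\psi-\varphi$. If $\partial\psi(u)\cap\partial\varphi(z)\ne\emptyset$, then for every $h\in\R^d$,
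\[
w(z)\ge w(u+h)-\Delta_h\psi(u).
\]
\end{lemma}

\begin{proof}
Let $x$ be a common subgradient, and add the inequalities
\begin{align*}
\psi(z)&\ge\psi(u)+\langle x,z-u\rangle,\\
\varphi(u+h)&\ge\varphi(z)+\langle x,u+h-z\rangle,\\
\psi(u-h)&\ge\psi(u)-\langle x,h\rangle.\qedhere
\end{align*}
\end{proof}

\begin{lemma}
Let $(u_i)_1^n$ and $(z_i)_1^n$ be regular. Let $\varphi,\psi:\R^d\to\R$ be convex functions that are $D$-Lipschitz on $K_{L+b\log L}$, with $\partial\psi(u_i)\cap\partial\varphi(z_i)\ne\emptyset$ for all $i$. Suppose that $0<\eps\le1/L$ and that $s=L-80d^2\log(1/\eps)$ is non-negative. Then $w=\psi-\varphi$ satisfies
\[
\max_{K_s}w-\min_{K_s}w\le\eps D .
\]
\end{lemma}

\begin{proof}
Put
\[
\tau=\eps^8,\qquad\sigma=\eps^{9(d+1)},\qquad t=s+\log(1/\sigma).
\]
Then $s+2\le t\le L-1$, $\sqrt d\,\tau\le\eta/2$ and $L^{d+1}\sigma\le\tau^{d+1}$. Let $N_u(E)$ and $N_z(E)$ count the members of the two lists in $E$.

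\emph{Step 1: counting.} Let $E$ be either $K_t^c$ or a cube of side $\sigma$ or $\tau$ that meets $K_t$. By lemma 1(ii), $E\cap K_{t+1}$ contains a cube of side $\sigma$. Since $\alpha\ge\eps^d$ and $80d^2\ge9(d+1)(d+3)+d+5$,
\[
n\nu(E)\ge n\alpha\sigma^de^{-t-1}=e^{-1}\alpha\sigma^{d+1}\eps^{-80d^2}\ge2L^4\sigma^{-2}.
\]
For these sets, (\ref{reg}) therefore gives
\begin{equation}\label{count}
|N_u(E)-n\nu(E)|\le\sigma n\nu(E),\qquad|N_z(E)-n\nu(E)|\le\sigma n\nu(E).
\end{equation}

\emph{Step 2: a test function.} For each integer $j\ge0$, the set $I_j=w(K_j)$ is a compact interval. Fix $j\le s$ and define
\[
\chi(y)=(y-\max I_j)_+-(\min I_j-y)_+,\qquad\xi=\chi\circ w .
\]
The function $\chi$ is non-decreasing and $1$-Lipschitz, and $|\xi(v)|$ is the distance from $w(v)$ to $I_j$. The function $\xi$ vanishes on $K_j$. On $K_{L+b\log L}$ it is $2D$-Lipschitz, and hence bounded in absolute value by $4\sqrt LD$. We claim that
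\begin{equation}\label{sum}
\sum_{i=1}^n\big(\xi(z_i)-\xi(u_i)\big)\le CDn\alpha\tau^{d+1}e^{-j}.
\end{equation}

Tile $\R^d$ by cubes of side $\sigma$. A tile $P$ that meets $K_t\setminus K_j$ lies in $K_{t+1}\setminus K_{j-1}$. By (\ref{count}), the points of the two lists in $P$ contribute at most
\[
4\sqrt LD\,|N_z(P)-N_u(P)|+2D\sqrt d\,\sigma\big(N_z(P)+N_u(P)\big)\le C\sqrt LD\sigma n\nu(P)
\]
to the sum. Every remaining point lies either in $K_j$, where $\xi=0$, or in $K_t^c$. So the sum is at most
\[
C\sqrt LDn\big(\sigma\nu(K_{j-1}^c)+\nu(K_t^c)\big)\le CDn\alpha L^{d+1}\sigma e^{-j},
\]
by lemma 1(iii) and the inequality $e^{-t}\le\sigma e^{-j}$. This proves (\ref{sum}).

\emph{Step 3: a pointwise inequality.} Fix $h$ with $|h|\le\eta/2$ and let
\[
G(u)=\xi(u+h)-\xi(u)-\Delta_h\psi(u).
\]
Apply $\chi$ to the inequality of lemma 3, once with $h$ and once with $0$. This gives
\begin{equation}\label{pos}
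\xi(z_i)-\xi(u_i)\ge\max\{G(u_i),0\}\qquad(1\le i\le n).
\end{equation}
Let $v\in K_{j+1}$, and let $P$ be the cube of side $\tau$ centred at $v$. It lies in $K_{j+2}$, so by (\ref{count}) it contains at least $cn\alpha\tau^de^{-j}$ of the $u_i$. By (\ref{sum}) and (\ref{pos}), one of them satisfies $G(u_i)\le CD\tau$. The cubes $P\pm h$ also lie in $K_{j+2}$, so $G$ is $8D$-Lipschitz on $P$. Hence
\begin{equation}\label{step}
\xi(v+h)-\xi(v)\le\Delta_h\psi(v)+C\sqrt d\,D\tau\qquad(v\in K_{j+1},\ |h|\le\eta/2).
\end{equation}

\emph{Step 4: summation.} Let $v\in K_{j+1}$, $M=\lceil\eps^{-4}\rceil$ and $h=v/M$. Then $|h|\le2\sqrt L\eps^4\le\eta/2$. Add (\ref{step}) over the points $0,h,\dots,(M-1)h$. The second differences telescope:
\[
\sum_{k=0}^{M-1}\Delta_h\psi(kh)=\big(\psi(v)-\psi(v-h)\big)-\big(\psi(0)-\psi(-h)\big)\le2D|h| .
\]
As $\xi(0)=0$, we get $\xi(v)\le C\sqrt LD\eps^4$. Walking from $v$ to $0$ with step $-h$ gives the same bound for $-\xi(v)$. Thus the length of $I_{j+1}$ exceeds that of $I_j$ by at most $C\sqrt LD\eps^4$. The interval $I_0$ is a single point, and there are at most $L$ values of $j$. So $w(K_s)$ has length at most $CL^{3/2}D\eps^4\le\eps D$.
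\end{proof}

\begin{proof}[Proof of theorem 1]
We drop the subscript $n$ from $r_n,R_n,\delta_n,\omega_n$. Translating $\mu$ does not affect the ordering, so assume that $0\in Q(0)$. We may realize the sample as $x_i=\nabla\varphi(z_i)$ with $z_i$ i.i.d. from $\nu$. By lemma 2 it suffices to prove the bound when $(z_i)_1^n$ is regular. Relabel the $z_i$ so that $x_{(i)}=\nabla\varphi(z_i)$.

The ordering maximizes $\sum\langle x_{(i)},u_i\rangle$. By duality for the assignment problem, there are affine functions $\ell_i$ with gradients $x_{(i)}$ such that $\psi=\max_i\ell_i$ satisfies $\psi(u_i)=\ell_i(u_i)$ for all $i$. Thus
\[
x_{(i)}\in\partial\psi(u_i)\cap\partial\varphi(z_i).
\]
Since $a\ge b$, both lists lie in $K_{L+b\log L}\subset B_R$. Both $\varphi$ and $\psi$ are therefore $D$-Lipschitz on $B_R$, where $D=\diam Q(B_R)$.

We have $\delta\ge\eta$ by lemma 1, and $R\le2\sqrt L$. Subdividing segments gives
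\[
D\le3R\omega/\delta\le CL^{9/2}\delta\omega\le L^5\delta\omega .
\]
Apply lemma 4 with $\eps=L^{-5}$. After adding one constant to all the $\ell_i$, we find that $w=\psi-\varphi$ satisfies
\begin{equation}\label{inner}
|w|\le\delta\omega\quad\text{on }B_r .
\end{equation}

It remains to cross the shell $B_R\setminus B_r$. Suppose that $v,v'\in B_{R+\delta}$, $|v-v'|\le\delta$ and $y\in Q(v)$. Taking any $y'\in Q(v')$, we have
\begin{equation}\label{breg}
\varphi(v')-\varphi(v)-\langle y,v'-v\rangle\le\langle y'-y,v'-v\rangle\le\delta\omega .
\end{equation}
Fix $i$, and write $u_i=v+h$ with $v=(r/R)u_i$ and $h=(\delta/R)u_i$. Concavity of $\rho$ gives $R\le2r$, so $v$ and $v-h$ lie in $B_r$. By convexity of $\psi$ and (\ref{breg}), $\Delta_hw(v)\ge-\Delta_h\varphi(v)\ge-2\delta\omega$. With (\ref{inner}) this yields
\begin{equation}\label{low}
w(u_i)\ge-5\delta\omega .
\end{equation}

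Next, the concave function $\ell_i-\varphi$ is maximized at $z_i$. The point $z'=(r/R)z_i$ lies in $B_r$ and within $\delta$ of $z_i$. By (\ref{breg}) and (\ref{inner}),
\[
\sup_{\R^d}(\ell_i-\varphi)\le(\ell_i-\varphi)(z')+\delta\omega\le w(z')+\delta\omega\le2\delta\omega .
\]
For each unit vector $\theta$, evaluating at $u_i+\delta\theta$ and using (\ref{breg}) again gives
\[
\psi(u_i)+\delta\langle x_{(i)},\theta\rangle\le\varphi(u_i+\delta\theta)+2\delta\omega\le\varphi(u_i)+\delta\langle x_{(i)}^*,\theta\rangle+3\delta\omega .
\]
By (\ref{low}), $\langle x_{(i)}-x^*_{(i)},\theta\rangle\le8\omega$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of theorem 2]
We keep the same event and notation. Put $s=L-320d^2\log(1/\eps)$. By (\ref{reg}) and lemma 1, the number of scores outside $K_{s-1}$ is at most
\[
2L^2\big(1+eL^{2d}\eps^{-320d^2}\big)\le\eps^{-a}.
\]
If $u_i\in K_{s-1}$, then $s\ge1$ and $B(u_i,\eps^3)\subset K_s$. Let $\theta$ be a unit vector and $y\in Q(u_i+\eps^3\theta)$. Lemma 4, with $\eps^4$ in place of $\eps$, gives
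\begin{align*}
\eps^3\langle x_{(i)},\theta\rangle&\le\psi(u_i+\eps^3\theta)-\psi(u_i)\\
&\le\varphi(u_i+\eps^3\theta)-\varphi(u_i)+\eps^4D\le\eps^3\big(\langle y,\theta\rangle+\eps D\big).
\end{align*}
Since $\theta$ is arbitrary, the separation theorem completes the proof.
\end{proof}

Both proofs use only the regularity of $(z_i)_1^n$. The same event therefore serves for all $\mu$, and by lemma 2 the conclusions hold almost surely for all large $n$.

\begin{proof}[Proof of corollary 1]
It suffices to show that $\omega_n\to0$. We have $R_n\sim\sqrt{2L}$ and $\delta_n\le2aL^{-1/2}\log L$, so $\delta_n\le Ca|u|^{-1}\log|u|$ whenever $e\le|u|\le R_n+\delta_n$. A segment of length at most $\delta_n$ in this region is covered by a bounded number of the balls in (\ref{gn}), centred on the segment. This controls the oscillation of $Q$ outside a large fixed ball. Inside that ball, $Q$ is uniformly continuous.
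\end{proof}

\section{Log-concave distributions}

In lemmas 5 and 6, $\nu$ is the steep reference. The first of them adapts a monotonicity argument of Colombo and Fathi \cite{CF}.

\begin{lemma}
For any $\mu$, every $y\in Q(K_{2L})$ satisfies $|y|\le3e^4(\E|x_1|^L)^{1/L}$.
\end{lemma}

\begin{proof}
Let $0\ne y\in Q(v)$, $\theta=y/|y|$ and $t>0$. For almost every $u\in B(v+2t\theta,t)$, monotonicity of $Q$ gives
\[
t|y|\le\langle y,u-v\rangle\le\langle\nabla\varphi(u),u-v\rangle\le3t|\nabla\varphi(u)| .
\]
Hence
\begin{equation}\label{cone}
\mu\{x:|x|\ge|y|/3\}\ge\nu(B(v+2t\theta,t)).
\end{equation}
If $v\in K_{2L}$ and $t=1/L$, then $1+W\le(1+2L)\exp(CL^{-1/2})\le3L$ on this ball. Its measure is thus at least $\alpha(L\sqrt d)^{-d}e^{-3L}\ge e^{-4L}$. Now apply Markov's inequality.
\end{proof}

The next proof uses the maximum principle for the Monge--Amp\`ere equation, as in \cite{Ca}. The device of adding a function of the first derivative goes back to Pogorelov and was used for transport maps by Kolesnikov \cite{Ko}. See \cite{CF,Gw1} for related estimates under curvature or support assumptions on the target. The steep reference is chosen so that $\langle u,\nabla W\rangle$ and $\|\nabla^2W\|$ have the same order at infinity.

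\begin{lemma}
If $\mu$ has a log-concave density, then $Q$ is single valued. If $R\ge2$ and $g(R)\ge2d$, then $Q$ is Lipschitz on $B_R$ with constant $23\,dR\max_{B_R}|Q|$.
\end{lemma}

\begin{proof}
We use two known facts about the convex gradient that transports a probability density $e^{-V_0}$ on $\R^d$ to another one, $e^{-V_1}$. If $V_0,V_1$ are smooth and finite, the map is smooth \cite{CEF}. If also $\nabla^2V_0\le\beta_0I$ and $\nabla^2V_1\ge\beta_1I$ with $\beta_0,\beta_1>0$, it is $\sqrt{\beta_0/\beta_1}$-Lipschitz \cite{Ca,Ko}.

We first approximate both measures. Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For an integer $k\ge R^2$ define
\[
\Gamma(0)=0,\qquad\Gamma'(t)=\exp\int_0^t\zeta(s-k)\,ds,\qquad\widetilde W(u)=\Gamma(|u|^2/2).
\]
Then $1\le\Gamma'(t)\le e^t$ and $0\le\Gamma''(t)\le\Gamma'(t)$ for $t\ge0$. With $\Gamma'$ evaluated at $|u|^2/2$,
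\begin{equation}\label{W}
\nabla\widetilde W=\Gamma'u,\qquad I\le\nabla^2\widetilde W\le(1+|u|^2)\Gamma'I .
\end{equation}
Moreover $\nabla^2\widetilde W$ is bounded, and $\widetilde W=W$ on $B_{\sqrt{2k}}$. Let $\nu_k$ have density proportional to $e^{-\widetilde W}$. Obtain $\mu_k$ by convolving $\mu$ with $N(0,k^{-1}I)$, multiplying by $e^{-|x|^2/(2k)}$ and normalizing. Its density $e^{-V}$ is smooth, with $k^{-1}I\le\nabla^2V\le(k+1)I$.

Let $\Phi=\varphi_k$ be the convex potential that transports $\nu_k$ to $\mu_k$, with $\Phi(0)=0$. By the two facts, applied to $\nabla\Phi$ and its inverse, $\Phi$ is smooth and $A=\nabla^2\Phi$ lies between two positive multiples of $I$. It satisfies
\[
\log\det A-V(\nabla\Phi)=-\widetilde W+\text{const}.
\]
Define $\mathcal Lf=\tr(A^{-1}\nabla^2f)-\langle\nabla V(\nabla\Phi),\nabla f\rangle$. Differentiating the equation in the direction of a unit vector $\theta$ gives $\mathcal L\Phi_\theta=-\widetilde W_\theta$. Differentiating again gives
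\[
\mathcal L\Phi_{\theta\theta}=-\widetilde W_{\theta\theta}+\tr\big((A^{-1}A_\theta)^2\big)+\langle\nabla^2V(\nabla\Phi)A\theta,A\theta\rangle\ge-\widetilde W_{\theta\theta}.
\]
Put
\[
D=\max_{B_R}|\nabla\Phi|,\qquad J(t)=\sqrt{D^2+t^2},\qquad H(u)=\langle u,\nabla\Phi(u)\rangle-\Phi(u)\ge0 .
\]
We have $\nabla\Phi_\theta=A\theta$ and $\nabla H=Au$. The once-differentiated equation therefore yields
\[
\mathcal L\big(J(\Phi_\theta)\big)=J''(\Phi_\theta)\Phi_{\theta\theta}-J'(\Phi_\theta)\widetilde W_\theta,\qquad\mathcal LH=d-\langle u,\nabla\widetilde W\rangle .
\]

Consider $Z=\Phi_{\theta\theta}+J(\Phi_\theta)-2H$. Its first term is bounded, its second grows at most linearly, and $H$ grows quadratically. So $Z$ attains its maximum at some $u_0$, where $\mathcal LZ\le0$. Put $r=|u_0|$. Using (\ref{W}) and $|J'|\le1$, we obtain at $u_0$
\[
0\le J''(\Phi_\theta)\Phi_{\theta\theta}\le2d+\Gamma'(r^2/2)\,(1+r-r^2).
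\]
If $r>R$, then $1+r-r^2\le-1$ and $\Gamma'(r^2/2)\ge e^{R^2/2}>2d$, which is impossible. So $u_0\in B_R$, and $J''(\Phi_\theta)\ge1/(3D)$ there. The right side of the last display never exceeds $2d+10$. It follows that $Z(u_0)\le(6d+32)D$. Since $H\le2RD$ on $B_R$,
\begin{equation}\label{hess}
\Phi_{\theta\theta}\le(6d+32+4R)D\le23\,dRD\quad\text{on }B_R .
\end{equation}

Finally let $k\to\infty$. Then $\nu_k\to\nu$ in total variation and $\mu_k\to\mu$ weakly. Inequality (\ref{cone}) holds equally for $\nu_k$ and $\mu_k$, so by tightness the $\nabla\varphi_k$ are locally bounded, uniformly in $k$. A subsequence of $(\varphi_k)$ thus converges locally uniformly to a convex function, and the gradients converge almost everywhere. The limiting gradient transports $\nu$ to $\mu$, so by McCann's theorem the limit is $\varphi-\varphi(0)$. By (\ref{hess}) the gradients are eventually equi-Lipschitz on each ball. They therefore converge locally uniformly, $\varphi$ is $C^1$, and the bound passes to the limit.
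\end{proof}

\begin{proof}[Proof of theorem 3]
Assume that $\E x_1=0$. Here $\rho(s)=\sqrt{2\log(1+s)}$ and $\rho'(s)=1/((1+s)\rho(s))$, so $\delta_n\le4a\log L/(Lr_n)$. Put $R=R_n+\delta_n$. Since $R\le3r_n$,
\[
R\delta_n\le\frac{12a\log L}{L},\qquad1+g(R)\le(1+L+a\log L)e^{R\delta_n}\le2L .
\]
By lemma 5, $|Q|\le Cm_n$ on $B_R$. By lemma 6, $Q$ is $CdRm_n$-Lipschitz there. Hence $\omega_n\le Cda\,m_n(\log L)/L$, and theorem 1 gives (\ref{lc}). On the same event, theorem 2 bounds all but $\eps^{-a}$ of the errors by $C\eps m_n+CdR\eps^3m_n\le C\eps m_n$.

If $\mu$ has density $c\exp(-U^p)$, the convex function $U$ has bounded sublevel sets and so grows at least linearly. The density is then at most $C_\mu\exp(-c_\mu|x|^p)$, and $m_n\le C_\mu L^{1/p}$.
\end{proof}

The obstruction in theorem 4 is that the outermost points have unpredictable directions. Isolated outer points play the same role in \cite{Pe}.

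\begin{lemma}
Let $d\ge2$ and let $\mu$ have a rotation invariant log-concave density. Put $\Lambda(t)=-\log\mathbb P\{|x_1|>t\}$, and define $T_n,\lambda_n,\beta_n$ by
\[
\Lambda(T_n)=\log n,\qquad\lambda_n=\Lambda'(T_n),\qquad\beta_n=\frac{\log(T_n\lambda_n)}{4\lambda_n}.
\]
For all large $n$ and every deterministic $y$, we have $\mathbb P\{e_n(y)\le\beta_n\}\le1/2$.
\end{lemma}

\begin{proof}
We drop the subscripts. The variable $|x_1|$ has a log-concave density, so $\Lambda$ is convex. As $\Lambda(0)=0$, the number $X=T\lambda$ is at least $\log n$. Convexity also gives
\[
n\,\mathbb P\{|x_1|>T-2\beta\}\le e^{2\beta\lambda}=X^{1/2}.
\]
Let $N$ be the number of $i$ with $|y_i|>T-\beta$. If $e_n(y)\le\beta$, then at least $N$ sample points have norm greater than $T-2\beta$. When $N\ge X^{3/4}$, this has probability at most $X^{-1/4}$ by Markov's inequality.

Suppose instead that $N<X^{3/4}$. If $e_n(y)\le\beta$, then either no sample point has norm greater than $T$, or some such point lies within $\beta$ of one of these $N$ centres. The first alternative has probability at most $1/e$. A ball of radius $\beta$ covers a fraction at most $C_d\beta/T$ of any sphere of radius at least $T$, and the expected number of sample points outside $B_T$ is $1$. By rotation invariance, the second alternative has probability at most $C_dN\beta/T\le C_dX^{-1/4}\log X$. Since $X\to\infty$, the lemma follows.
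\end{proof}

\begin{proof}[Proof of theorem 4]
(i) Fix $\kappa>0$ and put $T=\kappa L/\log L$. For large $n$, (\ref{thr}) gives $f(x)\le e^{-2L|x|/T}$ whenever $|x|\ge T$. Since $|x|^L\le T^Le^{L|x|/T}$ and $L/T\to\infty$,
\[
\E|x_1|^L\le T^L\Big(1+\int e^{-L|x|/T}dx\Big)\le2T^L
\]
for large $n$. As $\kappa$ is arbitrary, $m_n=o(L/\log L)$. The bound (\ref{lc}) holds almost surely for all large $n$, and (i) follows.

(ii) We may assume that the support is unbounded, so that $T_n\to\infty$. By lemma 7, $\beta_n\to0$. Since $\lambda_n$ is positive and non-decreasing, this implies that $\lambda_n/\log T_n\to\infty$. By convexity, $T_{n+1}-T_n\le1/(n\lambda_n)\to0$. Monotonicity of $\Lambda'$ now gives $\Lambda'(t)/\log t\to\infty$, and so $\Lambda(t)/(t\log t)\to\infty$. The density is radially non-increasing, so $f(x)\le C_de^{-\Lambda(|x|-1)}$ for $|x|\ge1$. This proves (\ref{thr}).

(iii) In this case $T_n\sim L^{1/p}$ and $\lambda_n\sim pL^{1-1/p}$. Thus $\beta_n\sim\log L/(4pL^{1-1/p})$, and lemma 7 applies.
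\end{proof}

Finally, we show that the scale in (\ref{gn}) is exact. Take $d\ge2$, the normal reference, and $f(x)=c\exp(-|x|\log(1+|x|))$. Then $Q(u)=\phi(|u|)u/|u|$, where $\Lambda(\phi(r))=-\log\nu(B_r^c)$. Since $\Lambda'(t)\sim\log t$, both $\phi'(r)$ and $\phi(r)/r$ are $O(r/\log r)$. So (\ref{gn}) holds with $\log|u|$ replaced by any function of smaller order. By theorem 4(ii), however, no labelling makes this sample concentrate.

\end{document}
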